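\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}

\title{Subgroup-based Rank-1 Lattice Distances by Root Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-1 lattices are a standard source of point sets for Quasi-Monte Carlo (QMC) integration. Lyu, Yuan and Tsang gave a closed-form lattice with $n$ points in dimension $d$, and stated that it has $\frac{n-1}{2d}$ distinct toroidal distances, all equally frequent. Their proof decomposes a multiplicative group into cosets. We give a one-paragraph proof whose only tool is that a polynomial of degree $2d$ has at most $2d$ roots modulo a prime. It computes each distance explicitly, for all $l_p$-norms at once. The printed statement needs one correction: some of the $\frac{n-1}{2d}$ values may coincide, as we show for $p=1$ and $p=2$. We prove the statement for every $p$ with values counted with multiplicity, and exactly as printed for $p=\infty$ and all but finitely many other $p$. We also give short proofs of the accompanying bounds on the minimum distance.
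\end{abstract}

\section{Introduction}

Many computations in machine learning reduce to an integral over the unit cube. Quasi-Monte Carlo (QMC) methods estimate such an integral by averaging over a well-spread set of points~\cite{dick}. A rank-1 lattice is a particularly economical choice, because a single generating vector describes the whole set. This vector is usually found by computer search, for instance among the power vectors of Korobov~\cite{korobov}.

Lyu, Yuan and Tsang~\cite{lyt} replace the search by a formula, valid for primes $n$ with $2d\mid n-1$. Their main result, Theorem~1 of~\cite{lyt}, says that the resulting lattice has $\frac{n-1}{2d}$ distinct toroidal distances and that each belongs to equally many pairs of points. The proof writes index differences as powers of a primitive root, identifies $-1$ among these powers, and checks that the generating vector and its negative form a subgroup. It then applies Lagrange's theorem and uses that the distance is constant on each coset.

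Related arguments rest on the same mechanism. Thill and Hassibi~\cite[Theorem~3]{thill} had earlier used cosets to bound the number of inner products in a harmonic frame. Lyu~\cite[Lemma~2.2]{lyu} combines cosets with a cyclic shift to obtain a fast transform for subgroup lattices. After scaling by $n$, the lattice is a negacyclic code with the Lee metric in the sense of Berlekamp~\cite{berlekamp}, and Zhang and Cao~\cite{zhang} bound the number of Hamming weights of such codes by counting orbits of the shift. Each of these arguments constructs classes from a group action. This shows that distances within a class agree, but not that distances in different classes differ.

In this paper, we compute the distance directly. For the points with indices $i\neq j$, the $d$ coordinate distances, multiplied by $n$, are exactly the solutions of
\begin{equation}\label{eq:key}
t^{2d}\equiv(i-j)^{2d}\pmod n,\qquad 1\le t\le \tfrac{n-1}{2}.
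\end{equation}
Indeed, they are $d$ different solutions, and the degree leaves room for no others. The number of classes, their equal size and their distances can all be read from Eq.(\ref{eq:key}). The classes are those of~\cite{lyt}, and their description by power residues is classical~\cite[Chapter~4]{ireland}. What we add is the observation that one root count does the work of all the group-theoretic steps above.

The paper makes three contributions:
\begin{itemize}
\item We prove the main theorem of~\cite{lyt} in one paragraph, for all $p\in(0,\infty]$, with distance values counted with multiplicity. The proof needs no discrete logarithms, subgroups, cosets or orbits.
\item We show that the words ``with multiplicity'' cannot be dropped: the printed statement is false for $(n,d,p)=(29,2,2)$ and $(31,3,1)$. We prove that it is true for $p=\infty$ and for all but finitely many other $p$.
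\item We prove the minimum-distance bounds and the optimality result of~\cite{lyt} for every $p\in(0,\infty)$. The lower bound requires the hypothesis $z_r\not\equiv\pm z_s$ in place of $z_r\ne z_s$, and we give the sharp bound under each hypothesis.
\end{itemize}

\section{Background}

Section~\ref{sec:lattice} fixes the notation for lattices. Section~\ref{sec:distance} expresses their distances in terms of integers.

\subsection{The Rank-1 Lattice}\label{sec:lattice}

Throughout, $n$ is an odd prime, $h=\frac{n-1}{2}$, and congruences are modulo $n$. A generating vector $\bz=[z_1,\dots,z_d]$ with entries in $\{1,\dots,n-1\}$ defines the point set
\begin{equation}\label{eq:lattice}
X=\{\bx_0,\dots,\bx_{n-1}\},\qquad \bx_i=\frac{i\bz \bmod n}{n}.
\end{equation}
When $2d\mid n-1$, the \emph{subgroup-based lattice} of~\cite{lyt} is obtained from a primitive root $g$ by taking
\begin{equation}\label{eq:z}
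z_s=g^{(s-1)m}\bmod n\quad(1\le s\le d),\qquad m=\frac{n-1}{2d}.
\end{equation}
Here ``primitive root'' means that $g^0,\dots,g^{n-2}$ are distinct modulo $n$ and $g^{n-1}\equiv1$.

\subsection{The toroidal distance}\label{sec:distance}

For $0<p<\infty$, write $\|\boldsymbol v\|_p=(\sum_s|v_s|^p)^{1/p}$, and let $\|\boldsymbol v\|_\infty=\max_s|v_s|$. For a finite set $B$ of integers, $\|B\|_p$ refers to the vector that lists the elements of $B$. The toroidal distance $\|\bx-\bx'\|_{T_p}$ is $\|\cdot\|_p$ applied to the coordinate distances $\min(|x_s-x'_s|,\,1-|x_s-x'_s|)$.

Let $|a|_n$ be the distance from the integer $a$ to the nearest multiple of $n$. If $a\not\equiv0$, it is the unique element of $\{1,\dots,h\}$ congruent to $a$ or $-a$. A \emph{pair} is an unordered pair $\{i,j\}$ of distinct indices, and its \emph{gap} is $k=|i-j|_n$. Each $k\in\{1,\dots,h\}$ is the gap of exactly $n$ pairs, namely the pairs $\{i,\,i+k\bmod n\}$. The $s$-th coordinates of $\bx_i$ and $\bx_j$ differ by $\pm kz_s/n$ modulo $1$, so
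\begin{equation}\label{eq:dist}
\|\bx_i-\bx_j\|_{T_p}=\frac1n\,\big\|\,\big(|kz_1|_n,\dots,|kz_d|_n\big)\,\big\|_p .
\end{equation}

\section{Distances of the Subgroup-based Rank-1 Lattice}

We first determine all distances of the subgroup-based lattice, and then turn to the minimum distance of a general rank-1 lattice. Complete proofs are in the appendix.

\subsection{Computation of the Pairwise Distances}

By Eq.(\ref{eq:dist}), the task is to identify the integers $|kz_s|_n$. Squaring removes the unknown sign in $|kz_s|_n\equiv\pm kz_s$. Raising the square to the power $d$ then removes $z_s$, and only $k^{2d}$ remains. We therefore sort the integers $t=1,\dots,h$ by the value of $t^{2d}\bmod n$, and call the resulting classes \emph{blocks}. The block of a pair is the block containing its gap. Counting roots shows that the integers $|kz_s|_n$ fill this block, which leads to Theorem~\ref{thm:main}.

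\begin{theorem}\label{thm:main}
Let $n$ be a prime with $2d\mid n-1$, and let $X$ be the lattice given by Eq.(\ref{eq:lattice}) and Eq.(\ref{eq:z}).
\begin{enumerate}
\item[(a)] There are exactly $m=\frac{n-1}{2d}$ blocks. Each has $d$ elements and is the block of exactly $dn$ pairs. A pair $\{i,j\}$ with block $B$ satisfies
\[
\|\bx_i-\bx_j\|_{T_p}=\frac{\|B\|_p}{n}\qquad\text{for all }p\in(0,\infty].
\]
\item[(b)] For $p=\infty$, and for all but at most $(d-1)m(m-1)$ values of $p\in(0,\infty)$, the $m$ numbers $\|B\|_p$ are different. For these $p$, the lattice has exactly $\frac{n-1}{2d}$ distinct distances, each attained by $dn$ pairs.
\end{enumerate}
\end{theorem}

Part (a) is Theorem~1 of~\cite{lyt} with values counted with multiplicity, and it contains everything that the coset argument establishes. In particular, there are at most $\frac{n-1}{2d}$ distances for every $p$. Part (b) goes beyond the coset argument and gives the printed statement literally. The printed statement does not specify $p$, and its proof in~\cite{lyt} asserts it for all $p\in(0,\infty)$. By part (a), it holds for a given $p$ if and only if the numbers $\|B\|_p$ are different. Section~\ref{sec:examples} shows that this can fail, so the exceptions in part (b) are necessary.

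\subsection{Bounds on the Minimum Distance}

The same notation gives the two remaining results of~\cite{lyt} on lattices in the cube. Write $\delta_p=\min_{i\ne j}\|\bx_i-\bx_j\|_{T_p}$.

\begin{theorem}\label{thm:bounds}
Let $n\ge2d+1$ be a prime, let $0<p<\infty$, and let $X$ be any lattice of the form Eq.(\ref{eq:lattice}). If $z_r\not\equiv\pm z_s$ whenever $r\ne s$, then
\begin{equation}\label{eq:bounds}
\sum_{t=1}^d t^p\;\le\;(n\delta_p)^p\;\le\;\frac dh\sum_{t=1}^h t^p .
\end{equation}
The upper bound holds without this hypothesis. If we assume only $z_r\neq z_s$ for $r\ne s$, the lower bound becomes $\sum_{t=1}^d\lceil t/2\rceil^p$. Both lower bounds are attained.
\end{theorem}

For $p=1$ and $p=2$, evaluating the sums in Eq.(\ref{eq:bounds}) gives the inequalities of~\cite[Theorem~2]{lyt}:
\[
\frac{d(d+1)}{2n}\le\delta_1\le\frac{(n+1)d}{4n},\qquad
\frac{\sqrt{6d(d+1)(2d+1)}}{6n}\le\delta_2\le\sqrt{\frac{(n+1)d}{12n}} .
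\]
They are stated there under the hypothesis $z_r\ne z_s$, which is too weak for the lower bounds. For example, $n=5$ and $\bz=[1,4]$ give $\delta_1=2/5<3/5$ and $\delta_2=\sqrt2/5<\sqrt5/5$.

When there is only one block, we obtain~\cite[Corollary~1]{lyt} for every finite $p$.

\begin{corollary}\label{cor:opt}
Let $n=2d+1$ be a prime and let $0<p<\infty$. In the subgroup-based lattice, every pair has distance $\frac1n\|\{1,\dots,d\}\|_p$. This is the largest value of $\delta_p$ allowed by Theorem~\ref{thm:bounds}.
\end{corollary}

\section{Numerical Examples}\label{sec:examples}

We list the blocks of two small lattices. Every entry can be checked by hand.

\subsection{Coinciding $l_2$-norm-based distances}

Take $n=29$, $d=2$ and $g=2$, so that $m=7$ and $\bz=[1,12]$. Table~\ref{tab:29} shows that the seven blocks give only six values for $p=2$, because $1^2+12^2=8^2+9^2$. The distance $\sqrt{145}/29$ is attained by $116$ pairs, and each other distance by $58$ pairs. Thus both the count and the equal frequencies in the printed statement fail.

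\begin{table}[ht]
\centering
\caption{Blocks for $n=29$ and $d=2$. Coinciding values are in bold.}\label{tab:29}
\begin{tabular}{lccccccc}
\toprule
$B$ & $\{1,12\}$ & $\{2,5\}$ & $\{3,7\}$ & $\{4,10\}$ & $\{6,14\}$ & $\{8,9\}$ & $\{11,13\}$\\
\midrule
$t^4\bmod 29$ & 1 & 16 & 23 & 24 & 20 & 7 & 25\\
$\|B\|_2^2$ & \textbf{145} & 29 & 58 & 116 & 232 & \textbf{145} & 290\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Coinciding $l_1$-norm-based distances}

Take $n=31$, $d=3$ and $g=3$, so that $m=5$ and $\bz=[1,26,25]$. Table~\ref{tab:31} shows that the five blocks give only four values for $p=1$. The distance $1$ is attained by $186$ pairs, and each other distance by $93$ pairs.

\begin{table}[ht]
\centering
\caption{Blocks for $n=31$ and $d=3$. Coinciding values are in bold.}\label{tab:31}
\begin{tabular}{lccccc}
\toprule
$B$ & $\{1,5,6\}$ & $\{2,10,12\}$ & $\{3,13,15\}$ & $\{4,7,11\}$ & $\{8,9,14\}$\\
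\midrule
$t^6\bmod 31$ & 1 & 2 & 16 & 4 & 8\\
$\|B\|_1$ & 12 & 24 & \textbf{31} & 22 & \textbf{31}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The coordinate distances of a pair in the subgroup-based lattice are the solutions of a single congruence of degree $2d$. Counting its roots splits the pairs into $\frac{n-1}{2d}$ classes of equal size and gives the distance of each class. These distances are different for all but finitely many $p$, although $p=1$ and $p=2$ can be exceptions. Such coincidences only lower the number of distances, so they do not affect the purpose of the construction in~\cite{lyt}.

\appendix
\bigskip
\noindent\textbf{Organization:} Section~\ref{app:main} proves Theorem~\ref{thm:main}; the proof of part (a) is the one that replaces the argument of~\cite{lyt}. Sections~\ref{app:bounds} and~\ref{app:cor} prove Theorem~\ref{thm:bounds} and Corollary~\ref{cor:opt}.

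\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{theorem*}[part (a)]
The subgroup-based lattice has $m$ blocks, each with $d$ elements and $dn$ pairs. A pair with block $B$ has distance $\|B\|_p/n$ for all $p\in(0,\infty]$.
\end{theorem*}

\begin{proof}
Fix $k\in\{1,\dots,h\}$, let $B$ be its block, and put $t_s=|kz_s|_n$. Then
\[
t_s^2\equiv k^2g^{2(s-1)m},\qquad\text{and so}\qquad t_s^{2d}\equiv k^{2d}g^{(s-1)(n-1)}\equiv k^{2d}.
\]
The first congruence shows that $t_1,\dots,t_d$ are distinct, since the exponents $2(s-1)m$ are distinct elements of $\{0,\dots,n-2\}$. The second shows that they lie in $B$. But $B$ has at most $d$ elements, because the residues $\pm t$ with $t\in B$ are distinct roots of $T^{2d}-k^{2d}$ in the field $\mathbb Z/n\mathbb Z$. Hence $B=\{t_1,\dots,t_d\}$, and Eq.(\ref{eq:dist}) gives the distance $\|B\|_p/n$. Every block thus consists of $d$ gaps, so there are $h/d=m$ blocks, each with $dn$ pairs.
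\end{proof}

\begin{theorem*}[part (b)]
The $m$ numbers $\|B\|_p$ are different for $p=\infty$, and for all but at most $(d-1)m(m-1)$ values of $p\in(0,\infty)$.
\end{theorem*}

\begin{proof}
Two different blocks $B$ and $B'$ are disjoint, so their largest elements differ. This settles $p=\infty$. For finite $p$, the equality $\|B\|_p=\|B'\|_p$ says that $p$ is a zero of
\[
F(p)=\sum_{t\in B}e^{p\ln t}-\sum_{t\in B'}e^{p\ln t}.
\]
A sum of $N$ real exponentials with distinct exponents and nonzero coefficients has at most $N-1$ real zeros. This classical fact~\cite[Part~V]{polya} follows by induction: divide by one exponential, differentiate, and apply Rolle's theorem. Here $N=2d$ and $F(0)=0$, so $F$ has at most $2d-2$ positive zeros. Summing over the $m(m-1)/2$ choices of $\{B,B'\}$ gives the bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:bounds}}\label{app:bounds}

The upper bound uses the Plotkin-type averaging of~\cite{lyt}. We average the $p$-th powers of the distances, which makes the Cauchy--Schwarz step there unnecessary. The permutation below is the one in Gauss's lemma on quadratic residues~\cite[Chapter~5]{ireland}.

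\begin{proof}
By Eq.(\ref{eq:dist}), $(n\delta_p)^p$ is the smallest row sum of the $h\times d$ array with entries $|kz_s|_n^p$, where $1\le k\le h$ and $1\le s\le d$.

For each $s$, the map $k\mapsto|kz_s|_n$ permutes $\{1,\dots,h\}$, since $|kz_s|_n=|k'z_s|_n$ forces $k\equiv\pm k'$. Every column therefore sums to $\sum_{t=1}^ht^p$. The average row sum is then $\frac dh\sum_{t=1}^ht^p$, which proves the upper bound.

Within a row, $|kz_r|_n=|kz_s|_n$ holds exactly when $z_r\equiv\pm z_s$. Under the first hypothesis, the $d$ positive integers $|kz_s|_n$ are distinct, so the $t$-th smallest is at least $t$. Under the second, each occurs at most twice, so the $t$-th smallest is at least $\lceil t/2\rceil$. This proves the two lower bounds. They are attained in the row $k=1$, by $\bz=[1,2,\dots,d]$ and by the first $d$ entries of $[1,\,n-1,\,2,\,n-2,\dots]$, respectively.
\end{proof}

\section{Proof of Corollary~\ref{cor:opt}}\label{app:cor}

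\begin{proof}
Here $h=d$ and $m=1$, so the only block is $\{1,\dots,d\}$. Theorem~\ref{thm:main}(a) gives the stated distance for every pair. Hence $(n\delta_p)^p=\sum_{t=1}^dt^p$, which is the right-hand side of Eq.(\ref{eq:bounds}).
\end{proof}

\end{document}
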